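# A Distribution-Free Linear Scaling Law of Tuning Bias in Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Split conformal prediction guarantees coverage when the score is fixed before the calibration data are seen. Zeng et al. (2025) studied the tuning bias that arises when the same $n$ points are also used to tune $d$ parameters, and bounded it at the rate $\sqrt{d/n}$. We prove the rate $d\log n/n$ for likelihood tuning of softmax classifiers, for every data distribution and with no condition on moments, curvature or model fit. The result covers the APS score under order-preserving tuning, including temperature scaling. It also covers a randomized THR score under vector scaling, matrix scaling and last-layer fine-tuning. The rate is optimal up to the logarithm. Without order preservation, the bias of APS can be of order $\sqrt{d/n}$, so this constraint changes the exponent of the scaling law. The proof rests on two inequalities that hold for arbitrary tuning rules.

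## 1 Introduction

A classifier used in consequential decisions should report which labels it cannot rule out. Conformal prediction does this with a set that contains the true label at a prescribed rate (Vovk et al., 2005). In practice the classifier is often recalibrated first, by temperature or vector scaling (Guo et al., 2017). If one sample serves both purposes, the calibration and test scores are no longer exchangeable.

Zeng et al. (2025) named the resulting coverage error the *tuning bias*. Their main theorem bounds it by the expected supremum of an empirical process, from which they derive the scaling law $\sqrt{d/n}$. For a continuous score this supremum is at least of order $n^{-1/2}$, even if nothing is tuned. Yet the bias they measure for temperature scaling on ImageNet is $0.04\%$, at a sample size where $n^{-1/2}\approx1.4\%$. The faster rates known to us require a model for the data or a stability assumption (Section 6). We ask whether such assumptions are needed.

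They are not needed for likelihood tuning with suitable randomized scores. At a fixed error rate, number of classes and amount of randomization, the bias is $O(d\log n/n)$ uniformly over all distributions and pre-trained models. As in Zeng et al., the only assumption on the data is that they are i.i.d.

The paper makes four contributions.

- We give a coverage bound for arbitrary tuning rules in which the movement of the calibration scores enters only quadratically (Theorem 4.1).
- We show that this movement also controls the movement of the test score, in any class of small entropy (Proposition 4.2).
- We deduce a distribution-free linear scaling law (Theorem 4.6 and Corollary 4.7). For temperature scaling, its constant is polynomial in the number of classes and the inverse error rate (Corollary 4.8).
- We prove that the rate is optimal up to the logarithm, and that it fails for APS without order preservation (Theorem 4.9).

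## 2 Background

**Conformal prediction.** Put $N=n+1$. The pairs $Z_j=(X_j,Y_j)$, $j\le N$, are i.i.d. The first $n$ form the calibration set, and $Z_N$ is the test point. A score $S^\lambda(z,u)$ depends on a parameter $\lambda\in\Lambda$ and may use an auxiliary number $u\in[0,1]$. Point $j$ receives an independent uniform variable $U_j$, and we write $S^\lambda_j=S^\lambda(Z_j,U_j)$.

For an error rate $\alpha\in(0,1)$, let $k=\lceil(1-\alpha)N\rceil$. We assume $k\le n$, so that $N-k=\lfloor\alpha N\rfloor\ge\alpha N/2$. The letters $C,c$ denote positive universal constants. All selections are assumed measurable.

**Parameter tuning.** A tuning rule computes $\hat\lambda$ from $Z_1,\dots,Z_n$. Let $\hat t$ be the $k$-th smallest of $S_1^{\hat\lambda},\dots,S_n^{\hat\lambda}$. The prediction set is
$$\mathcal C(X_N)=\{y:S^{\hat\lambda}((X_N,y),U_N)\le\hat t\},$$
and its coverage gap is $\mathrm{CovGap}(\mathcal C)=|\mathbb P(Y_N\in\mathcal C(X_N))-(1-\alpha)|$. With hold-out tuning and no ties, the coverage would be exactly $k/N$.

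**Definition 2.1.** $\mathrm{Bias}(\mathcal C)=|\mathbb P(Y_N\in\mathcal C(X_N))-k/N|$.

This quantity is within $1/N$ of the coverage gap. It also bounds the tuning bias of Zeng et al., which is the coverage gap minus its hold-out counterpart. Their main result is the following.

**Theorem 2.2** (Zeng et al., 2025, Theorem 4.1). *In the absence of ties,*
$$\mathrm{CovGap}(\mathcal C)\le\mathbb E\sup_{\lambda,t}\Big|\frac1n\sum_{j\le n}\mathbf 1\{S_j^\lambda\le t\}-\mathbb P(S_N^\lambda\le t)\Big|+\frac kn-(1-\alpha).$$

The right side is $O(\sqrt{d/n})$ when the sets $\{S^\lambda\le t\}$ have VC dimension $O(d)$. For continuously distributed scores it is at least $1/(4\sqrt n)$, by Lemma A.3(i) applied at a median.

## 3 Intuitive Explanation

This section is motivation only. Imagine refitting the parameter with the test point included. The $N$ scores become exchangeable, so all the bias comes from the difference between the two fits. In a regular parametric model, the refit moves the test score by about $d/n$. It moves each calibration score by about $\sqrt d/n$, so their squared movements also sum to $d/n$.

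Without regularity, two things can go wrong. A badly misclassified point can have a large influence on the fit. Also, a label of tiny probability contributes almost no curvature, although a small parameter change can make it likely. The first problem turns out to be harmless, because such a point is missed under both fits. The second is resolved by Proposition 4.2, which uses independence in place of curvature.

## 4 Theoretical Results

Sections 4.1 and 4.2 treat arbitrary tuning rules. Section 4.3 proves the linear law, and Section 4.4 gives the lower bounds.

### 4.1 Problem Formulation

Let $\tilde\lambda$ be any permutation-invariant function of $Z_1,\dots,Z_N$. It is used only in the analysis. Let $\tilde t$ be the $k$-th smallest of $S_1^{\tilde\lambda},\dots,S_n^{\tilde\lambda}$, and put
$$\hat I=\mathbf 1\{S_N^{\hat\lambda}\le\hat t\},\qquad\tilde I=\mathbf 1\{S_N^{\tilde\lambda}\le\tilde t\},\qquad\Delta_j=\sup_u|S^{\hat\lambda}(Z_j,u)-S^{\tilde\lambda}(Z_j,u)|.$$
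Without ties, exchangeability gives
$$\mathbb E[\mathbf 1_{\mathcal A}\tilde I]=\mathbb P(\mathcal A)\,k/N\tag{1}$$
for every permutation-invariant event $\mathcal A$ determined by $Z_1,\dots,Z_N$.

Call a bounded score *$w$-spread* if it is continuous in $u$ and $S^\lambda(z,u')-S^\lambda(z,u)\ge(u'-u)/w$ whenever $u\le u'$.

**Theorem 4.1** (Second-order coverage bound). *For a $w$-spread score and any event $E$ determined by $Z_1,\dots,Z_N$,*
$$\big|\mathbb E[\mathbf 1_E(\hat I-\tilde I)]\big|\le\frac1N+4w\,\mathbb E[\mathbf 1_E\Delta_N]+8w^2\,\mathbb E\Big[\mathbf 1_E\sum_{j\le n}\Delta_j^2\Big].$$
*When $E$ is the whole space, the left side is $\mathrm{Bias}(\mathcal C)$.*

Appendix B contains the proof. A direct comparison of the thresholds would cost $w\max_j\Delta_j$, which can be as large as the square root of the last term.

### 4.2 Tuning Bias in Classes of Small Entropy

Say that a class $\mathcal F$ of real functions has *entropy at most $D$*, where $D\ge1$, if on any $2n$ points it has a sup-norm cover of radius $N^{-2}$ and size at most $e^D$.

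**Proposition 4.2** (Nonlinear leverage inequality). *Let $\mathcal F$ have entropy at most $D$. Let $\hat h\in\mathcal F$ be a function of $Z_1,\dots,Z_n$, and let $\tilde h\in\mathcal F$ be a permutation-invariant function of $Z_1,\dots,Z_N$. Put*
$$\Delta=|\hat h(Z_N)-\tilde h(Z_N)|,\qquad\sigma^2=\sum_{j\le n}(\hat h(Z_j)-\tilde h(Z_j))^2.$$

*(i) For every $s\ge1/N$, $\ \mathbb E[\min(\Delta^2,s^2)\mathbf 1\{\sigma\le s\}]\le Cs^2D/n$.*

*(ii) If $\mathcal F$ is $[0,1]$-valued and $E\subseteq\{\sigma\le1\}$, then*
$$\mathbb E[\mathbf 1_E\Delta]\le\frac{CD}n+C\sqrt{\frac{D\log N}n\,\mathbb E[\mathbf 1_E\sigma^2]}.$$

The proof is in Appendix C. In (ii), the usual uniform convergence rate is multiplied by the total movement of the calibration values.

**Application to deterministic scores.** Part (i) applies directly in the setting of Zeng et al. Suppose that the score does not use $u$ and has no ties under $\tilde\lambda$. Let $F$ count the calibration points whose coverage status changes when $(\hat\lambda,\hat t)$ is replaced by $\tilde\lambda$ and the $k$-th smallest of all $N$ refitted scores.

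**Corollary 4.3.** *If the sets $\{S^\lambda\le t\}$ have VC dimension $v\ge1$, then for every $m\ge1$,*
$$\mathrm{Bias}(\mathcal C)\le\mathbb P(F>m)+Cm\,v\log N/n.$$

### 4.3 Tuning Bias under Likelihood Tuning

Let there be $K\ge2$ labels, and consider
$$p_\lambda(y\mid x)\propto\exp\big(o(x,y)+\langle\lambda,\Phi(x,y)\rangle\big),\qquad\lambda\in\Lambda\subseteq\mathbb R^d.$$
Here $\Lambda$ is convex, and the offset $o$ and features $\Phi$ are arbitrary. Put $\ell_j(\lambda)=-\log p_\lambda(Y_j\mid X_j)$, and let $\Omega:\Lambda\to\mathbb R$ be a convex penalty, possibly zero. From now on,
$$\hat\lambda\in\arg\min_\Lambda\Big(\sum_{j\le n}\ell_j+\Omega\Big),\qquad\tilde\lambda\in\arg\min_\Lambda\Big(\sum_{j\le N}\ell_j+\Omega\Big).$$
We assume that minimizers exist and are chosen without regard to the order of the sample. Compactness of $\Lambda$ and continuity of $\Omega$ ensure existence, and no bound below depends on the diameter of $\Lambda$.

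The tuning is *plain* if $o=0$, $\Omega=0$ and $0$ lies in the closure of $\Lambda$. Temperature scaling (parametrized by the inverse temperature), vector scaling, matrix scaling and cross-entropy fine-tuning of the last layer are all plain.

**Proposition 4.4.** *Let $w\ge1$, and put*
$$H=\{p_{\tilde\lambda}(Y_N\mid X_N)\ge1/w\},\qquad\mathcal K=\sum_{j\le n}\mathrm{KL}\big(p_{\tilde\lambda}(\cdot\mid X_j)\,\|\,p_{\hat\lambda}(\cdot\mid X_j)\big).$$
*Then $\mathbb E[\mathbf 1_H\min(1,\mathcal K)]\le32wd/N$. Moreover, $p_{\hat\lambda}(Y_N\mid X_N)\le p_{\tilde\lambda}(Y_N\mid X_N)$ always.*

Appendix D proves this. We next specify the scores.

**Definition 4.5.** A score is *$\tau$-regular*, for $0<\tau\le1$, if $S^\lambda(z,u)=(1-u)a^\lambda(z)+ub^\lambda(z)$ with $a^\lambda\ge0$, and the following hold for all $z=(x,y)$ and $\lambda,\mu\in\Lambda$.

- **(R1)** Both $|a^\lambda(z)-a^\mu(z)|$ and $|b^\lambda(z)-b^\mu(z)|$ are at most $\mathrm{TV}(p_\lambda(\cdot\mid x),p_\mu(\cdot\mid x))$.
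- **(R2)** $\tau(1-a^\lambda(z))\le b^\lambda(z)-a^\lambda(z)\le p_\lambda(y\mid x)\le1-a^\lambda(z)$.

**Theorem 4.6** (Linear scaling law). *Consider likelihood tuning with a $\tau$-regular score. For every distribution and every $\gamma\in(0,1)$, with $w=2/(\tau\gamma)$,*
$$\mathrm{Bias}(\mathcal C)\le C\big(w^3+w^{3/2}\log(KN)\big)\frac dn+\mathbb P\big(\max(\hat t,\tilde t)>1-\gamma\big).$$

The last term is the probability of an extreme threshold. For plain tuning it can be removed without any assumption on the distribution.

**Corollary 4.7.** *In the setting of Theorem 4.6:*

*(i) If the tuning is plain, then for every distribution,*
$$\mathrm{Bias}(\mathcal C)\le C\tau^{-3}(e^2K)^{6/\alpha}\,\frac{d\log N}n.$$

*(ii) If $\mathbb P(\inf_\lambda p_\lambda(Y\mid X)<p_0)\le\alpha/8$ for some $p_0>0$, then*
$$\mathrm{Bias}(\mathcal C)\le C(\tau\alpha p_0)^{-3}\,\frac{d\log(KN)}n.$$

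Both results are proved in Appendix E. The same bounds hold for $\mathrm{CovGap}(\mathcal C)$.

**Application to APS with order-preserving tuning.** The APS score (Romano et al., 2020) ranks the labels by decreasing probability. It takes $a^\lambda$ to be the probability of the labels ranked ahead of $y$, and $b^\lambda=a^\lambda+p_\lambda(y\mid x)$.

Call the family *order-preserving* if, for each $x$, a single ranking is valid for all $\lambda\in\Lambda$. We use that ranking to break ties. Then $a^\lambda$ and $b^\lambda$ are probabilities of fixed sets of labels, which gives (R1). Also $p_\lambda\le1-a^\lambda\le Kp_\lambda$, which gives (R2) with $\tau=1/K$.

Examples include temperature scaling and input-dependent inverse temperatures $\sum_m\lambda_m\phi_m(x)$ with $\lambda_m,\phi_m\ge0$. Another is nonnegative rescaling of each gap between consecutive sorted logits, a special case of the maps of Rahimi et al. (2020). For temperature scaling we obtain a much better constant, proved in Appendix F.

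**Corollary 4.8.** *Tune the inverse temperature by unpenalized maximum likelihood over an interval with left endpoint $0$, and use APS. For every distribution and every pre-trained model,*
$$\mathrm{Bias}(\mathcal C)\le CK^6\alpha^{-8}\,\frac{\log N}n.$$

**Application to vector scaling and fine-tuning.** The THR score of Sadinle et al. (2019) is $1-p_\lambda(y\mid x)$. Its randomized version
$$S^\lambda(z,u)=1-(1-\tau u)\,p_\lambda(y\mid x)\tag{2}$$
has $a^\lambda=1-p_\lambda$ and $b^\lambda-a^\lambda=\tau p_\lambda$. It is therefore $\tau$-regular for every family. The linear law then covers vector scaling ($d=2K$), matrix scaling ($d=K^2+K$) and last-layer fine-tuning. In Corollary 4.7(ii), the factor multiplying $d/n$ has only logarithmic explicit dependence on $K$.

### 4.4 Lower Bounds on the Tuning Bias

**Theorem 4.9.** *Let $K=2$ and $\alpha\le1/4$. In each case below there are a plain likelihood tuning problem and a distribution for which APS has the stated property.*

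*(a) For $n\ge C/\alpha^2$ and $1\le d\le c\alpha n$: the family is order-preserving and $\mathrm{Bias}(\mathcal C)\ge c\alpha d/n$.*

*(b) For $n\ge C/\alpha^2$ and $1\le d\le n$: the family is not order-preserving and $\mathrm{Bias}(\mathcal C)\ge c\alpha\sqrt{d/n}$.*

*(c) For $\alpha\le c$, $d=2$ and $n=\lfloor e^{1/(240\alpha)}\rfloor$: the family is order-preserving and $\mathrm{Bias}(\mathcal C)\ge c\sqrt{\alpha/n}$.*

*In all three cases the error is undercoverage.*

The constructions are in Appendix G. Part (a) shows that the rate in Corollary 4.7(i) is optimal up to the logarithm. Part (c) shows that its constant must grow exponentially in $1/\alpha$ once there are two parameters, in contrast with Corollary 4.8.

## 5 Discussion of Potential Solutions

**Preserving the order.** Zeng et al. attribute the benefit of order-preserving regularization to a smaller parameter space. Our results identify a second effect, which is present at equal dimension. For $K=2$ and fixed $\alpha\le1/4$, the worst-case bias of APS under plain tuning is $d/n$ up to a logarithm with the constraint, and at least of order $\sqrt{d/n}$ without it. Among maps linear in the logits, only temperature scaling preserves the order (Mattei and Loureiro, 2026). Our theorem needs linearity only in $\lambda$, so it allows richer families.

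**Randomizing the score or adjusting the level.** When the ranking must be free to change, the score (2) recovers the linear law. Exact validity can also be restored. Let $\epsilon$ be the bound of Corollary 4.7(i) at error rate $\alpha/2$. If $\epsilon\le\alpha/2$, calibrating at error rate $\alpha-\epsilon$ gives coverage at least $1-\alpha$. The correction has order $d\log n/n$.

## 6 Related Works

**Conformal prediction.** The closest work is Zeng et al. (2025). Bounds of order $n^{-1/2}$ for reused calibration data were also obtained for finite selection by Yang and Kuchibhotla (2025), for general classes by Bai et al. (2022), and for quantile regression by Duchi (2025). Liang et al. (2024) remove selection bias by changing the procedure, whereas we analyze the unmodified one. Effects of order $d/n$ are known in linear models, for residual distributions (Mammen, 1996) and for quantile regression (Bai et al., 2021; see also Gibbs et al., 2025).

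**Stability and learnability.** Comparison with a fit that includes the test point comes from full conformal prediction. It underlies the stability guarantees of Barber et al. (2021), Ndiaye (2022) and Amann (2025), which assume stability and enlarge the sets. Angelopoulos (2026) uses the same comparison for risk control, and obtains $1/n$ rates under Lipschitz conditions together with a slope or strong convexity condition.

Proposition 4.4 follows the leave-one-out approach to exp-concave losses (Koren and Levy, 2015; Gonen and Shalev-Shwartz, 2018). We replace their boundedness conditions by a subsampling step in the style of Clarkson and Shor (1989). The proof of Proposition 4.2 combines exponential weights (Catoni, 2004), a ghost sample (Vapnik and Chervonenkis, 1971) and the two-point method (Le Cam, 1973). We have not seen Theorem 4.1 or Proposition 4.2 elsewhere.

## 7 Conclusion

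For likelihood tuning with a regular score, the cost of reusing the calibration set is linear in $d/n$ up to a logarithm, for every distribution under plain tuning. For APS, dropping order preservation can raise this cost to the square-root rate.

**Limitation.** The constants are large, so the bounds identify rates and are not numerically useful at benchmark sample sizes. A logarithmic gap remains between the upper and lower bounds. Sections 4.1 and 4.2 allow any tuning rule, but we do not prove the linear law for objectives based on set size.

## References

- Amann, N. (2025). Conditional validity and a fast approximation formula of full conformal prediction sets. arXiv:2508.05272.
- Angelopoulos, A. N. (2026). Conformal risk control for non-monotonic losses. arXiv:2602.20151.
- Bai, Y., Mei, S., Wang, H., Xiong, C. (2021). Understanding the under-coverage bias in uncertainty estimation. *NeurIPS*.
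- Bai, Y., Mei, S., Wang, H., Zhou, Y., Xiong, C. (2022). Efficient and differentiable conformal prediction with general function classes. *ICLR*.
- Barber, R. F., Candès, E. J., Ramdas, A., Tibshirani, R. J. (2021). Predictive inference with the jackknife+. *Ann. Statist.*
- Catoni, O. (2004). *Statistical Learning Theory and Stochastic Optimization*. Springer.
- Clarkson, K. L., Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*
- Duchi, J. (2025). A few observations on sample-conditional coverage in conformal prediction. arXiv:2503.00220.
- Gibbs, I., Cherian, J. J., Candès, E. J. (2025). Correcting the coverage bias of quantile regression. arXiv:2511.00820.
- Gonen, A., Shalev-Shwartz, S. (2018). Average stability is invariant to data preconditioning. *JMLR*.
- Guo, C., Pleiss, G., Sun, Y., Weinberger, K. Q. (2017). On calibration of modern neural networks. *ICML*.
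- Koren, T., Levy, K. (2015). Fast rates for exp-concave empirical risk minimization. *NeurIPS*.
- Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.*
- Liang, R., Zhu, W., Barber, R. F. (2024). Conformal prediction after data-dependent model selection. arXiv:2408.07066.
- Mammen, E. (1996). Empirical process of residuals for high-dimensional linear models. *Ann. Statist.*
- Mattei, P.-A., Loureiro, B. (2026). The well-tempered classifier: some elementary properties of temperature scaling. arXiv:2602.14862.
- Ndiaye, E. (2022). Stable conformal prediction sets. *ICML*.
- Rahimi, A., Shaban, A., Cheng, C.-A., Hartley, R., Boots, B. (2020). Intra order-preserving functions for calibration of multi-class neural networks. *NeurIPS*.
- Romano, Y., Sesia, M., Candès, E. J. (2020). Classification with valid and adaptive coverage. *NeurIPS*.
- Sadinle, M., Lei, J., Wasserman, L. (2019). Least ambiguous set-valued classifiers with bounded error levels. *JASA*.
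- Sauer, N. (1972). On the density of families of sets. *J. Combin. Theory A*.
- Vapnik, V. N., Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*
- Vovk, V., Gammerman, A., Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
- Yang, Y., Kuchibhotla, A. K. (2025). Selection and aggregation of conformal prediction sets. *JASA*.
- Zeng, H., Liu, K., Jing, B., Wei, H. (2025). Parametric scaling law of tuning bias in conformal prediction. *ICML*. arXiv:2502.03023.

## A Some Useful Lemmas

We use Sauer's lemma (Sauer, 1972): a class of VC dimension $v$ has at most $(m+1)^v$ traces on $m$ points.

**Lemma A.1.** *Let $A$ be a square matrix of rank at most $d$, with diagonal entries $a_i\in[0,1]$. Suppose that $B\ge1$ and $\sum_{j\ne i}\min(A_{ij}^2,1)\le Ba_i$ for all $i$. Then $\sum_ia_i\le8Bd$.*

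*Proof.* Sample each index independently with probability $1/(2B)$. Let $V_i$ be the sum of $\min(A_{ij}^2,1)$ over sampled $j\ne i$, and let $I$ consist of the sampled $i$ with $V_i<a_i$. The variable $V_i$ has mean at most $a_i/2$ and is independent of whether $i$ is sampled. By Markov's inequality, $\mathbb P(i\in I)\ge1/(4B)$ whenever $a_i>0$.

Let $T$ be the trace of the principal submatrix $A_I$. For $i\in I$ we have $V_i<1$, so no term of $V_i$ is truncated. Hence $\|A_I\|_F^2\le\sum_{i\in I}(a_i^2+a_i)\le2T$. The trace is at most the sum of the singular values, so $T^2\le d\|A_I\|_F^2$, and thus $T\le2d$. Finally, $\sum_ia_i\le4B\,\mathbb ET\le8Bd$. ∎

**Lemma A.2.** *Under (R1), the classes $\{a^\lambda\}$ and $\{b^\lambda\}$ have entropy at most $Cd\log(KN)$.*

*Proof.* Fix $2n$ points. Put $\eta=N^{-2}$, $\epsilon=\eta/(2K)$ and $L=\log(K^2/\eta)$. At each point, every log-odds $\log(p_\lambda(y'\mid x)/p_\lambda(y\mid x))$ is affine in $\lambda$. Record whether it is at least $i\epsilon$, for each integer $|i|\le\lceil L/\epsilon\rceil$. This gives $m\le(KN)^C$ affine inequalities. By Sauer's lemma for halfspaces, they divide $\Lambda$ into at most $(m+1)^{d+1}$ cells.

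Let $\lambda,\mu$ share a cell. The two values of any log-odds either differ by at most $\epsilon$, or are both at least $L$, or are both below $-L$. Fix a point and a label $y$. If the second case occurs for some $y'$, both probabilities of $y$ are at most $e^{-L}$. Otherwise, summing the odds gives
$$1/p_\lambda(y\mid x)\le e^\epsilon/p_\mu(y\mid x)+Ke^{-L},$$
and likewise with $\lambda,\mu$ exchanged. In either case $|p_\lambda(y\mid x)-p_\mu(y\mid x)|\le2\epsilon+Ke^{-L}=2\eta/K$. The total variation distance is therefore at most $\eta$. By (R1), one parameter from each cell gives the cover. ∎

**Lemma A.3.** *(i) If $W$ is a sum of independent symmetric $\{0,\pm1\}$-valued variables with $\mathbb EW^2=v\ge1$, then $\mathbb E|W|\ge\sqrt v/2$.*

*(ii) If $m>0$ and $m_0\ge2r>0$, then $\min(1,r/m)\ge(r/m_0)(2-m/m_0)$.*

*Proof.* For (i), combine $\mathbb EW^4\le v+3v^2\le4v^2$ with Hölder's inequality $v\le(\mathbb E|W|)^{2/3}(\mathbb EW^4)^{1/3}$. In (ii), the right side is a tangent to the convex function $r/m$ and is at most $1$. ∎

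## B Proof of Theorem 4.1

For $\theta\in[0,1]$, let $T_j^\theta=S_j^{\tilde\lambda}+\theta\mathbf 1_E(S_j^{\hat\lambda}-S_j^{\tilde\lambda})$. Given $Z=(Z_1,\dots,Z_N)$, these variables are independent. Each increases in $U_j$ at rate at least $1/w$, so it has a conditional density $f_j\le w$.

Let $R^\theta$ be the rank of $T_N^\theta$ among the $N$ variables, and put
$$\Psi_m(\theta)=\mathbb P(R^\theta\le m\mid Z),\qquad\Gamma=\sup_\theta\max_{0\le m\le N}|\mathbb E\Psi_m(\theta)-m/N|.$$
Exchangeability gives $\mathbb E\Psi_m(0)=m/N$. The left side of the theorem equals $|\mathbb E\Psi_k(1)-\mathbb E\Psi_k(0)|$, so it suffices to bound $\Gamma$. The indices $m=0$ and $m=N$ contribute zero.

**Step 1: the derivative.** Fix $Z\in E$, $1\le m\le n$ and $\theta$. Let $B_j(t)$ count the indices $l\le n$, $l\ne j$, with $T_l^\theta<t$. Call $j\le n$ *close* if $|T_j^\theta-T_N^\theta|\le\epsilon(\Delta_j+\Delta_N)$.

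When $\theta$ moves by $\epsilon$, only close indices can change their order relative to $N$. Given $T_N^\theta$, the indices are close independently, each with probability at most $2w\epsilon(\Delta_j+\Delta_N)$. Hence $\Psi_m$ is Lipschitz, and two or more indices are close with probability $O(\epsilon^2)$. If only $j$ is close, the event $\{R^\theta\le m\}$ can change only when $B_j(T_N^\theta)=m-1$.

Lebesgue differentiation and dominated convergence now give, for almost every $\theta$,
$$|\Psi_m'(\theta)|\le2\sum_{j\le n}\omega_j(\Delta_j+\Delta_N),\qquad\omega_j=\int f_N(t)f_j(t)\,\mathbb P(B_j(t)=m-1\mid Z)\,dt.$$

**Step 2: the weights.** The function $\sum_jf_j(t)\mathbb P(B_j(t)=m-1\mid Z)$ is the density of the $m$-th smallest of $T_1^\theta,\dots,T_n^\theta$. Since $f_N\le w$, we get $\sum_j\omega_j\le w$. Since $f_j\le w$, we also get $\omega_j\le w\pi$, where $\pi=\mathbb P(R^\theta\in\{m,m+1\}\mid Z)$. Thus $\sum_j\omega_j^2\le w^2\pi$. The derivative vanishes off $E$, so Cauchy–Schwarz yields
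$$|\Psi_m'(\theta)|\le2w\mathbf 1_E\Big(\Delta_N+\sqrt{\pi\textstyle\sum_{j\le n}\Delta_j^2}\Big).$$

**Step 3: solving for $\Gamma$.** Since $\pi=\Psi_{m+1}-\Psi_{m-1}$, we have $\mathbb E\pi\le2/N+2\Gamma$. Write $A=\mathbb E[\mathbf 1_E\Delta_N]$ and $V=\mathbb E[\mathbf 1_E\sum_{j\le n}\Delta_j^2]$. Take expectations, apply Cauchy–Schwarz again, and integrate over $\theta$:
$$\Gamma\le2wA+2w\sqrt{2V(1/N+\Gamma)}\le2wA+4w^2V+\tfrac12(1/N+\Gamma).$$
Hence $\Gamma\le1/N+4wA+8w^2V$. ∎

## C Proofs of Proposition 4.2 and Corollary 4.3

**Part (i).** We construct a predictor that recovers either function at $Z_N$ from its noisy values at $Z_1,\dots,Z_n$. When $\sigma\le s$, the predictor cannot reliably tell which function it was given, so the two values at $Z_N$ must be close.

Divide all functions by $s$. We may then take $s=1$, with covers of radius $1/N$. Extend the sample to i.i.d. points $Z_1,\dots,Z_{2n}$, denoted collectively by $Z$. Choose a cover $\mathcal N$ on these points, with $|\mathcal N|\le e^D$, and a rule for rounding to it. Both are to depend only on the unordered sample. Let $\hat f,\tilde f\in\mathcal N$ be the roundings of $\hat h,\tilde h$.

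Put $\varphi(t)=\min(t^2,1)$, so that $\varphi(t+t')\le2\varphi(t)+2\varphi(t')$. Write
$$\rho_j(f,g)=\varphi(f(Z_j)-g(Z_j)),\qquad\rho_I=\sum_{j\in I}\rho_j.$$

*Step 1: the predictor.* Let $\psi(t)=e^{-t^2/2}$ and $\eta=1/14$. For a standard normal $\varepsilon$, the variable $\xi=\psi(t+\varepsilon)-\psi(\varepsilon)$ satisfies
$$\xi^2\le\varphi(t),\qquad\mathbb E\xi=-(1-e^{-t^2/4})/\sqrt2\le-\varphi(t)/7.$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, it follows that $\mathbb Ee^{\eta\xi}\le e^{-\varphi(t)/196}$.

For $I\subseteq[N]$ and $v\in\mathbb R^I$, define a distribution on $\mathcal N$ by
$$\pi_I^v(f)\propto\exp\Big(\eta\sum_{j\in I}\psi(v_j-f(Z_j))\Big).$$
For $g\in\mathcal N$ determined by $Z$, let $F_I^g$ be a draw from $\pi_I^v$, where $v_j=g(Z_j)+\varepsilon_j$ with fresh independent standard normals. Bounding the normalizing sum below by its term for $g$ gives
$$\mathbb P(F_I^g=f\mid Z)\le e^{-\rho_I(f,g)/196}.$$
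Hence $\mathbb E\exp(\rho_I(F_I^g,g)/196)\le e^D$, and Jensen's inequality gives
$$\mathbb E\rho_I(F_I^g,g)\le196D.\tag{3}$$

*Step 2: recovering $\tilde f$.* Both $\mathcal N$ and $\tilde f$ are invariant under permutations of $[N]$. So (3) gives $\mathbb E\rho_N(F_{[N]}^{\tilde f},\tilde f)\le196D/N$. Since $0\le\psi\le1$, deleting observation $N$ multiplies each probability by at most $e^\eta$. Therefore
$$\mathbb E\rho_N(F_{[n]}^{\tilde f},\tilde f)\le CD/n.\tag{4}$$

*Step 3: recovering $\hat f$.* Let $J=\{n+1,\dots,2n\}$. Swapping $Z_j$ and $Z_{n+j}$ by independent fair coins preserves both $\mathcal N$ and the law of $Z$. For $x,y\in[0,1]$,
$$\tfrac12\big(e^{(y-3x)/2}+e^{(x-3y)/2}\big)=e^{-(x+y)/2}\cosh(x-y)\le1.$$
So for fixed $f,g\in\mathcal N$, the average of $\exp((\rho_J-3\rho_{[n]})(f,g)/2)$ over the swaps is at most $1$. Summing over pairs and applying Jensen's inequality gives
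$$\mathbb E\max_{f,g\in\mathcal N}(\rho_J-3\rho_{[n]})(f,g)\le4D.$$
Together with (3), this gives $\mathbb E\rho_J(F_{[n]}^{\hat f},\hat f)\le CD$. The construction is invariant under permutations of $J$, and $N\in J$. Hence
$$\mathbb E\rho_N(F_{[n]}^{\hat f},\hat f)\le CD/n.\tag{5}$$

*Step 4: comparison.* Fix $Z$ with $\sigma\le1$. The observation vectors in (4) and (5) are Gaussian with identity covariance, and their means are at distance at most $1+2\sqrt n/N\le2$. The minimum of their densities therefore has integral at least $\mathbb P(|\varepsilon|\ge1)>0.3$.

For every $f$ we have $\rho_N(\hat f,\tilde f)\le2\rho_N(f,\hat f)+2\rho_N(f,\tilde f)$. Average this over $\pi_{[n]}^v$, integrate against the minimum of the densities, and take expectations over $Z$. By (4) and (5),
$$\mathbb E[\rho_N(\hat f,\tilde f)\mathbf 1\{\sigma\le1\}]\le CD/n.$$
Finally, $\varphi(\Delta)\le2\rho_N(\hat f,\tilde f)+8/N^2$, which proves (i).

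**Part (ii).** Write the bound in (i) as $\kappa s^2$, and let $s$ range over the powers of $2$ in $[1/N,1]$. We split the expectation into three cases.

- The event $\Delta<1/N$ contributes at most $1/N$.
- By (i), $\mathbb P(s/2<\Delta\le s,\ \sigma\le s)\le4\kappa$. So the event $\Delta\ge\max(\sigma,1/N)$ contributes at most $\sum_s4\kappa s\le8\kappa$.
- For the event $1/N\le\Delta<\sigma$, put $E_s=E\cap\{s/2<\sigma\le s\}$. By (i) and two applications of Cauchy–Schwarz, its contribution is at most
$$\sum_s\sqrt{\kappa s^2\mathbb P(E_s)}\le2\sqrt{\kappa(1+\log_2N)\,\mathbb E[\mathbf 1_E\sigma^2]}.$$

Adding these proves (ii). ∎

**Corollary 4.3.** Let $\hat h,\tilde h$ be the indicators of the two sublevel sets. Then $\mathbb E\tilde h(Z_N)=k/N$ and $\sigma^2=F$, and Sauer's lemma allows $D=v\log(2n+1)$. Apply (i) with $s=\sqrt m$. ∎

## D Proof of Proposition 4.4

Adding the optimality inequalities for $\hat\lambda$ and $\tilde\lambda$ gives $\ell_N(\tilde\lambda)\le\ell_N(\hat\lambda)$. This is the last claim.

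For the first claim, fix the $N$ points and write $p_j=p_{\tilde\lambda}(\cdot\mid X_j)$. For $\delta\in\mathbb R^d$, define
$$\xi_{j,y}(\delta)=\Big\langle\delta,\ \Phi(X_j,y)-\sum_{y'}p_j(y')\Phi(X_j,y')\Big\rangle,$$
$$g_j(\delta)=-\xi_{j,Y_j}(\delta),\qquad B_j(\delta)=\log\sum_yp_j(y)e^{\xi_{j,y}(\delta)}.$$
Then $g_j$ is linear, $B_j(\delta)=\mathrm{KL}(p_j\|p_{\tilde\lambda+\delta}(\cdot\mid X_j))$, and
$$\ell_j(\tilde\lambda+\delta)-\ell_j(\tilde\lambda)=g_j(\delta)+B_j(\delta).$$
Since $B_j(t\delta)=O(t^2)$ and $\Omega$ is convex, optimality of $\tilde\lambda$ implies
$$\sum_{j\le N}g_j(\delta)+\Omega(\tilde\lambda+\delta)-\Omega(\tilde\lambda)\ge0\quad\text{whenever }\tilde\lambda+\delta\in\Lambda.\tag{6}$$

Let $\tilde\lambda+\delta_i$ be the fit with point $i$ deleted. By convexity, the objective without $i$ is no larger at $\tilde\lambda+t\delta_i$ than at $\tilde\lambda$, for $t\in[0,1]$. Subtracting (6) from this inequality gives
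$$\sum_{j\ne i}B_j(t\delta_i)\le g_i(t\delta_i),\qquad0\le t\le1.\tag{7}$$

Let $\mathcal G=\{j:p_j(Y_j)\ge1/w\}$. We use $\sum_yp_j(y)\xi_{j,y}=0$, the inequality $e^x-1-x\ge\min(x^2,1)/e$, and the inequality $\log(1+x/e)\ge x/4$ on $[0,1]$. For $j\in\mathcal G$ they give
$$B_j=\log\Big(1+\sum_yp_j(y)(e^{\xi_{j,y}}-1-\xi_{j,y})\Big)\ge\frac{\min(g_j^2,1)}{4w}.\tag{8}$$

For $i\in\mathcal G$, put $a_i=\min(1,g_i(\delta_i))$, which is nonnegative by (7). Choose $t_i\in[0,1]$ with $g_i(t_i\delta_i)=a_i$. The matrix $A_{ij}=g_j(t_i\delta_i)$, indexed by $\mathcal G$, has rank at most $d$. By (7) and (8), it satisfies Lemma A.1 with $B=4w$. Using (7) once more, with $t=1$,
$$\sum_{i\in\mathcal G}\min\Big(1,\sum_{j\ne i}B_j(\delta_i)\Big)\le\sum_{i\in\mathcal G}a_i\le32wd.$$
By exchangeability, the left side has expectation $N\,\mathbb E[\mathbf 1_H\min(1,\mathcal K)]$. ∎

## E Proofs of Theorem 4.6 and Corollary 4.7

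**Theorem 4.6.** Let $Q_\gamma=\{\max(\hat t,\tilde t)>1-\gamma\}$. For use in Appendix F, we prove that every permutation-invariant event $\mathcal A$ determined by $Z_1,\dots,Z_N$ satisfies
$$\big|\mathbb E[\mathbf 1_{\mathcal A}(\hat I-k/N)]\big|\le C\big(w^3+w^{3/2}\log(KN)\big)\frac dn+\mathbb P(\mathcal A\cap Q_\gamma).\tag{9}$$
The theorem is the case where $\mathcal A$ is the whole space.

*Step 1: clipping.* Define
$$\bar S^\lambda(z,u)=\min\{S^\lambda(z,u),\ 1-\gamma+u/w\}.$$
If $a^\lambda(z)\ge1-\gamma/2$, the minimum is the second term, because $1/w\le\gamma/2$. Otherwise (R2) shows that both terms have slope at least $1/w$. So $\bar S$ is $w$-spread.

Let $\hat J,\tilde J$ be the coverage indicators for $\bar S$. Clipping leaves scores at most $1-\gamma$ unchanged, and almost surely keeps the others above $1-\gamma$. Hence $\hat J=\hat I$ and $\tilde J=\tilde I$ off $Q_\gamma$.

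*Step 2: unlikely test labels.* Take $H$ and $\mathcal K$ from Proposition 4.4. Off $H$, both fits give the test label probability below $1/w$. By (R2), both test scores then exceed $1-\gamma/2$. So all four indicators vanish on $H^c\setminus Q_\gamma$.

Put $E=\mathcal A\cap H\cap\{\mathcal K\le1\}$. We have shown that
$$\mathbf 1_{\mathcal A}\hat I=\mathbf 1_{\mathcal A}\tilde J+\mathbf 1_E(\hat J-\tilde J)$$
outside $(\mathcal A\cap Q_\gamma)\cup(H\cap\{\mathcal K>1\})$. Both sides always take values in $\{0,1\}$. By (1) and Proposition 4.4, the left side of (9) is therefore at most
$$\big|\mathbb E[\mathbf 1_E(\hat J-\tilde J)]\big|+\mathbb P(\mathcal A\cap Q_\gamma)+32wd/N.$$

*Step 3: score movements.* Let $\Delta_j$ refer to $\bar S$. It is at most the larger of the movements of $a$ and $b$ at $Z_j$. By (R1) and Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$,
$$\mathbb E\Big[\mathbf 1_E\sum_{j\le n}\Delta_j^2\Big]\le\tfrac12\mathbb E[\mathbf 1_E\mathcal K]\le16wd/N.$$
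For each of the classes $\{a^\lambda\}$ and $\{b^\lambda\}$ we likewise have $\sigma^2\le\mathcal K/2$. Both are $[0,1]$-valued by (R2). Proposition 4.2(ii) and Lemma A.2 thus give
$$\mathbb E[\mathbf 1_E\Delta_N]\le C\sqrt w\,d\log(KN)/n.$$
Inserting these two bounds in Theorem 4.1 proves (9). ∎

**Corollary 4.7.** By (R2),
$$1-S_j^\lambda\ge(1-U_j)\,p_\lambda(Y_j\mid X_j).\tag{10}$$
On $Q_\gamma$, at least $N-k\ge\alpha N/2$ calibration scores exceed $1-\gamma$ under one of the two fits.

For (i), comparison with $\lambda\to0$ shows that $\sum_{j\le n}\ell_j\le N\log K$ under both fits. Let $\Xi=-\sum_{j\le n}\log(1-U_j)$. By (10), the event $Q_\gamma$ implies
$$(\alpha N/2)\log(1/\gamma)\le N\log K+\Xi.$$
For $\gamma_*=(e^2K)^{-2/\alpha}$ this says $\Xi\ge2N$. Since $\mathbb Ee^{\Xi/2}=2^n$,
$$\mathbb P(Q_{\gamma_*})\le(2/e)^N.\tag{11}$$
Apply Theorem 4.6 with $\gamma_*$, noting that $w\ge K^2$.

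For (ii), take $\gamma=\alpha p_0/8$. By (10), a score can exceed $1-\gamma$ only if $\inf_\lambda p_\lambda(Y_j\mid X_j)<p_0$ or $U_j>1-\alpha/8$. These events are independent over $j$, and each has probability at most $\alpha/4$. Chebyshev's inequality gives $\mathbb P(Q_\gamma)\le4/(\alpha N)$, and Theorem 4.6 applies. ∎

## F Proof of Corollary 4.8

Write $\beta$ for the inverse temperature. Then $p_\beta(y\mid x)\propto e^{-\beta G(x,y)}$, where $G\ge0$ is the gap to the largest logit. Put
$$G_j=G(X_j,Y_j),\qquad T=\sum_{j\le N}G_j,\qquad\nu_j(\beta)=\sum_yp_\beta(y\mid X_j)G(X_j,y),\qquad\mu=\sum_{j\le n}\nu_j.$$
The entropy of $p_\beta(\cdot\mid X_j)$ is at least $\beta\nu_j$, so $\beta\nu_j\le\log K$. Let $M=\log(1/\gamma_*)=(2/\alpha)(2+\log K)$. We may assume $N\ge2048KM/\alpha^2$, since otherwise the claim is trivial.

**Step 1: movement of $\beta$.** The quantity $-\nu_j'$ is the variance of $G(X_j,\cdot)$ under $p_\beta$. The top label has gap $0$ and probability at least $1/K$, so this variance is at least $\nu_j^2/K$. Hence $(1/\mu)'\ge1/(KN)$ wherever $\mu>0$.

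The two objectives have derivatives $T-G_N-\mu$ and $T-\mu-\nu_N$. Optimality gives the following.

- If $\hat\beta>\tilde\beta$, then $\mu(\tilde\beta)\le T$ and $\mu(\hat\beta)\ge T-\chi$, where $\chi=G_N$.
- If $\hat\beta<\tilde\beta$, then $\mu(\hat\beta)\le T$ and $\mu(\tilde\beta)\ge T-\chi$, where $\chi=\nu_N(\tilde\beta)$.

In either case, provided $T>0$ and $\chi\le T/2$,
$$|\hat\beta-\tilde\beta|\le KN\Big(\frac1{T-\chi}-\frac1T\Big)\le\frac{2KN\chi}{T^2}.\tag{12}$$
We split according to the permutation-invariant event $\mathcal A=\{\tilde\beta T\le\alpha N/16\}$.

**Step 2: on $\mathcal A$, the thresholds are moderate.** By exchangeability, $G_N\le\alpha T/(32K)$ except with probability $32K/(\alpha N)$. When this holds on $\mathcal A$, both fits satisfy $\beta T\le\alpha N/8$. This follows from (12) if $T>0$, and is trivial if $T=0$.

Under either fit, all but $\alpha N/8$ points then have $\beta G_j\le1$, and hence $p_\beta(Y_j\mid X_j)\ge1/(eK)$. Take $\gamma=\alpha/(8eK)$. By (10), the event $Q_\gamma$ now requires at least $3\alpha N/8$ of the $U_j$ to exceed $1-\alpha/8$. By Chebyshev's inequality this has probability at most $2/(\alpha N)$. Thus (9), with $w=16eK^2/\alpha$, gives
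$$\big|\mathbb E[\mathbf 1_{\mathcal A}(\hat I-k/N)]\big|\le CK^6\alpha^{-3}\log N/n.$$

**Step 3: off $\mathcal A$, $\log\beta$ is stable.** Let $E=\mathcal A^c\cap\{\tilde\beta G_N\le2M\}$. On $E$ we have $\tilde\beta\chi\le2M$, so (12) applies and gives
$$|\hat\beta/\tilde\beta-1|\le1024KM/(\alpha^2N)\le\tfrac12.$$

Use the equivalent score $R=-\log(1-S^\beta)$, clipped to $\bar R=\min(R,M+u)$. Since $\partial R/\partial u=p_\beta(y\mid x)/(1-S^\beta)\ge1/K$, the score $\bar R$ is $K$-spread.

To bound its dependence on $\beta$, write
$$1-S^\beta=\frac{W}{\sum_{y'}e^{-\beta G(x,y')}},\qquad W=\sum_{y'}c_{y'}e^{-\beta G(x,y')},$$
where the $c_{y'}\in[0,1]$ do not depend on $\beta$. If $W=0$, then $\bar R=M+u$ for every $\beta$. Otherwise let $q$ be the distribution proportional to the terms of $W$. Its entropy is at most $\log K$, so $\beta\,\mathbb E_qG\le\log K-\log W\le\log K+R$. Therefore
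$$\Big|\frac{\partial R}{\partial\log\beta}\Big|=\beta\,|\mathbb E_qG-\mathbb E_{p_\beta}G|\le R+\log K.$$
It follows that $\bar R$ is $2M$-Lipschitz in $\log\beta$. On $E$, all its movements satisfy $\Delta_j\le CKM^2/(\alpha^2N)$. So the bound of Theorem 4.1 for $\bar R$ is at most
$$CK^4M^4/(\alpha^4N)\le CK^6\alpha^{-8}/N.$$

Off $Q_{\gamma_*}$, clipping does not change the coverage indicators. On $\mathcal A^c\setminus E$, Proposition 4.4 shows that both test scores satisfy $1-S\le Ke^{-2M}<\gamma_*$. Both indicators thus vanish there unless $Q_{\gamma_*}$ occurs. By (1) and (11),
$$\big|\mathbb E[\mathbf 1_{\mathcal A^c}(\hat I-k/N)]\big|\le CK^6\alpha^{-8}/N+(2/e)^N.$$
Adding the bound of Step 2 completes the proof. ∎

## G Proof of Theorem 4.9

Put $r=N-k$, so that $\alpha N/2\le r\le\alpha N$. The test point is missed exactly when its score is among the $r$ largest of the $N$ scores. We specify each model by the log-odds of label 1 against label 2.

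**Part (a).** Let $\mathbb P(X=m)=1/n$ for $1\le m\le d$, and put the remaining mass at $0$. Let $Y$ be uniform and independent of $X$. The log-odds are $0$ at $X=0$ and $\lambda_m$ at $X=m$, with $\Lambda=[0,\log2]^d$. Label 1 is always ranked first. In an occupied group $m\ge1$, its fitted probability $\theta_m$ is its empirical frequency clipped to $[1/2,2/3]$.

The calibration scores under $\lambda=0$ are i.i.d. uniform and independent of the $X_j$. Denote their order statistics by $V_{(l)}$, with $V_{(l)}=0$ for $l\le0$ and $V_{(l)}=1$ for $l\ge N$. Let $M$ count the calibration points with $X_j\ne0$, so that $\mathbb EM=d$. Both thresholds lie in $[V_{(k-M)},V_{(k+M)}]$.

Let $\zeta$ be the larger distance of these endpoints from $1-\alpha$. For $0\le l\le N$, the variable $V_{(l)}$ has mean $l/N$ and variance at most $1/(4N)$. Hence $\mathbb E\zeta\le2d/n+4/\sqrt n$. Also, $\zeta$ is independent of the test point.

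If $X_N=0$, the two fits give identical scores. Otherwise, the conditional distribution function of each test score is 3-Lipschitz. So replacing both thresholds by $1-\alpha$ changes $\mathbb E(\tilde I-\hat I)$ by at most $6(d/n)\mathbb E\zeta$.

At threshold $1-\alpha\ge3/4$, label 1 is always covered, and label 2 is missed with probability $\alpha/(1-\theta_m)$. Adding a point with label 2 cannot increase $\theta_m$, so the refit never lowers this coverage. It raises it by $3\alpha-2\alpha=\alpha$ when $Y_N=2$ and the group contains exactly one calibration point, whose label is 1. Given $X_N\ne0$, this has probability $(1-1/n)^{n-1}/4\ge1/(4e)$. Therefore
$$\frac kN-\mathbb E\hat I\ge\frac dn\Big(\frac\alpha{4e}-\frac{12d}n-\frac{24}{\sqrt n}\Big)\ge c\alpha\frac dn.$$

**Part (b).** Let $X$ be uniform on $\{1,\dots,d\}$, with $Y$ uniform and independent. The log-odds are $\lambda_X$, with $\Lambda=[-\epsilon,\epsilon]^d$. Let $W_m$ be the number of calibration labels 1 minus the number of labels 2 in group $m$. Then $\hat\lambda_m$ has the sign of $W_m$. We set it to $0$ in empty groups, and break ranking ties in favor of label 1.

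The fitted ranking does not depend on $\epsilon$. As $\epsilon\to0$, the scores converge to $U_j/2$ for a first-ranked label and to $(1+U_j)/2$ for a second-ranked one. The limits have no ties, so the coverage converges. It suffices to bound the limiting coverage.

The number of second-ranked calibration labels is $M=(n-\sum_m|W_m|)/2$. By Lemma A.3(i), $\mathbb EM\le n/2-\sqrt{nd}/4$. The test label is second-ranked with probability $1/2$, and is then missed with probability $\min(1,r/(M+1))$. By Lemma A.3(ii) with $m_0=N/2$, the miscoverage is at least
$$\frac rN\Big(2-\frac{2(\mathbb EM+1)}N\Big)\ge\frac rN\Big(1+\frac{\sqrt{nd}/2-1}N\Big)\ge\frac rN+c\alpha\sqrt{\frac dn}.$$

**Part (c).** Put $\rho=2\alpha$ and $L=1/(20\rho)$, so that $n=\lfloor e^{L/6}\rfloor$. Let $X$ equal $0,1,2$ with probabilities $1-2\rho,\rho,\rho$. The label is 1 at $X=0$ and 2 otherwise. The three log-odds are $\lambda_1+\lambda_2$, $L\lambda_1$ and $L\lambda_2$. Take $\Lambda$ to be the triangle with vertices $(0,0)$, $(1/3,2/3)$ and $(2/3,1/3)$. Label 1 is always ranked first.

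Let $n_0,n_1,n_2$ be the calibration counts. By Chernoff's bound, $\max(n_1,n_2)\le2\rho n$ except with probability $2e^{-\rho n/3}$. We work on this event. For small $\alpha$, both partial derivatives of the loss are at most $-n/(2(1+e))+n/10<0$. The minimizer thus lies on the edge $\lambda_1+\lambda_2=1$.

Along this edge, the derivative in $\lambda_1$ is
$$L\Big(\frac{n_1}{1+e^{-L\lambda_1}}-\frac{n_2}{1+e^{-L\lambda_2}}\Big).$$
Since $ne^{-L/3}<1$, it has the sign of $n_1-n_2$ whenever the counts differ. The rarer of types 1 and 2 then receives the parameter $2/3$, and the other receives $1/3$.

A point of type $m\in\{1,2\}$ has $1-S=(1-U)/(1+e^{L\hat\lambda_m})$, and its score exceeds every score of type 0. Except with probability $2Ne^{-L/3}\le4/n$, all $N$ variables $1-U_j$ exceed $2e^{-L/3}$. In that case every point of the rarer type scores above all other points.

Put $M=\min(n_1,n_2)$. Given the calibration pairs, the miscoverage is therefore at least $\rho\min(1,r/(M+1))-4/n$. This also holds when $n_1=n_2$, since the two types then contribute $2\rho\min(1,r/(2M+1))$ together.

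By Lemma A.3(i), $\mathbb EM=\rho n-\mathbb E|n_1-n_2|/2\le\rho n-\sqrt{\alpha n}/2$. Apply Lemma A.3(ii) with $m_0=\rho N$, and use $r/(\rho N)\ge1/4$. The miscoverage exceeds $r/N$ by at least
$$\frac{\sqrt{\alpha n}/2-1}{4N}-\frac4n-2e^{-\rho n/3}.$$
For small $\alpha$ this is at least $c\sqrt{\alpha/n}$. ∎
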